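# Size and Integrality Gap of Layered Graph Models for the Hop Constrained Connected Facility Location Problem

Claude

*Autonomous unpublished manuscript*

In the *Hop Constrained Connected Facility Location* problem (HC ConFL), $k$ customers are assigned to open facilities. These must be joined to a root by a tree of depth at most $H$, in a core graph with $n$ further nodes. The problem is commonly modeled by cuts on a layered graph, which contains several copies of each core node. We ask how large this graph must be before the worst-case LP bound improves. We allow arbitrary non-negative costs and consider the customer-based cut model without additional inequalities.

For layered graphs of a complete core graph that are chosen independently of the costs, there is a sharp threshold. For fixed $H\ge 3$ and $k$, and for large $n$, every such graph with $o(n^H)$ arcs has worst-case integrality gap $\Theta(\sqrt k)$. The tree of all paths has about $n^H$ arcs and is known to have gap $O(H\log k)$.

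Layers that depend on the costs do much better. For integer core costs of at most $C$ and every $m\ge1$, we construct a layered graph with at most $(3+\log_2 C)\,n(nH+1)^{m+1}$ arcs and gap $O(mHk^{1/(m+2)}\log k)$. The exponent is nearly optimal. For $m\ge2$ and $H=12m+1$, there are instances with node set $V$ on which every layered graph with at most $|V|^m$ arcs has gap $k^{\Omega(1/(m\log^3m))}$, even if it is designed for the instance.

Keywords: Connected Facility Location; Hop constraints; Layered graphs; Disaggregation; Integrality gap

---

## 1. Introduction

In a fiber access network, customers are attached to cabinets, and the cabinets are linked to a central office. A limit on the number of links between the office and each cabinet keeps the connections reliable. Ljubić and Gollowitzer (2013) introduced HC ConFL to model this situation. They solve it on layered graphs, in which a core node has one copy for each depth at which it may appear. They study two levels of disaggregation and use the coarser one in their computations.

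Many further levels are possible. A copy of a node could record its predecessor, its last few ancestors, or a hash value of its whole root path. Each choice gives a valid model, and further disaggregation can only raise the LP bound. At one end of this range is the usual layered graph, with $O(Hn^2)$ arcs. At the other end is the tree of all paths, which has about $n^H$ arcs and a much smaller integrality gap. This paper determines what the graphs in between can guarantee.

**Problem Definition**

**Definition 1** (HC ConFL)**.** An instance consists of an undirected *core graph* $(S,E_S)$, facilities $F\subseteq S$, a root $r\in F$, customers $R$, assignment edges $E_R\subseteq F\times R$ and a hop limit $H$. Edges have costs $c_e\ge0$ and facilities have opening costs $f_i\ge0$. A solution assigns each customer to an adjacent open facility and chooses a core tree in which every open facility is at most $H$ edges from $r$. The total cost of the tree, the openings and the assignments is minimized.

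We write $V=S\cup R$, $n=|S|-1$ and $k=|R|\ge2$. All instances are feasible, and $OPT$ denotes the optimal value. The root is always open, so we set $f_r=0$. The triangle inequality is not assumed.

**Our Contribution** We define layered graphs in general, requiring essentially only that every feasible core tree can be represented. We prove three results on their cut models.

1. *Cost-independent layers* (Theorem 1). Let the core graph be complete, and fix $H\ge3$ and $k$. A cost-independent layered graph has worst-case gap $\Theta(\sqrt k)$ unless its size is at least a constant fraction of $n^H$. The fraction depends on $H$ and $k$, and the constants in the gap are absolute.
2. *Layering by costs* (Theorem 2). Recording the scale of the costs and $m$ ancestors, selected by edge cost, reduces the gap to $O(mHk^{1/(m+2)}\log k)$.
3. *A limit for all layered graphs* (Theorem 3). For $H=12m+1$, a layered graph with $|V|^m$ arcs cannot guarantee a gap below $k^{\Omega(1/(m\log^3m))}$, even if it depends on the entire instance. No complexity assumption is used.

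Section 2 reviews related work. Section 3 defines the models and Section 4 compares their LP bounds. The longer proofs are in the Appendix.

## 2. Literature Review

**Layered graph models** Gouveia et al. (2011) modeled hop constrained spanning trees as Steiner arborescences on a layered graph. Ljubić and Gollowitzer (2013) extended this approach to HC ConFL, and Ruthmair and Raidl (2011) refine the layers during the solution process. Gouveia et al. (2019) survey the area. We know of no earlier lower bound on the integrality gap that covers all layered graphs up to the size of the path tree.

**Directed Steiner trees** On a layered graph, HC ConFL becomes a directed Steiner tree problem. Zosin and Khuller (2002) showed that the cut relaxation of that problem can have gap $\Omega(\sqrt k)$. Li and Laekhanukit (2022) obtained a gap polynomial in the number of nodes. Their instances are the building blocks of Theorem 1.

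On graphs with $H$ layers, the gap drops to $O(H\log k)$ after $O(H)$ rounds of lift-and-project (Rothvoß 2011, Friggstad et al. 2014), or with one variable per path (Pashkovich et al. 2026). Zelikovsky (1997) and Charikar et al. (1999) obtain $k^\varepsilon$-approximations by replacing a tree with a shallow one. Theorem 2 uses this idea in its analysis, while the model itself remains exact. For a related arborescence problem, Bamas (2025) proves gaps for a hierarchy indexed by short subpaths, which is one particular kind of memory.

**Lower bounds on size** The closest work is by Hajiaghayi and Yun (2026). For directed Steiner trees on $N$ nodes, they give a cost-independent LP of size $N^{j+O(1)}$ with factor $O(j^3k^{1/j})$. They also show that cost-independent linear or semidefinite formulations need size $N^{\Omega(p)}$ to reach a factor $N^{1/p^{1+o(1)}}$. Belgi and Nutov (2026) prove bounds for hierarchies and for explicit tree expansions, in which root paths do not merge.

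Our class of models is narrower than that of Hajiaghayi and Yun, and within it we go further in two directions. Theorem 1 gives the exact exponent $H$ together with the largest possible gap. Their LP with $j=3$ shows that this fails for general formulations. Theorem 3 covers a model built for one instance, to which bounds on cost-independent formulations do not apply.

The instances of Theorem 3 follow the design of Hajiaghayi and Yun; see also Belgi and Nutov (2026). From that design we take the stages with short records, the charging of a customer to its first false claim, and the use of two-server retrieval and algebraic-geometric codes. The splitting of a multilinear form is a standard retrieval technique (Beimel et al. 2005). The new parts are the last stage and the construction of a cheap LP solution on an arbitrary layered graph.

## 3. MIP Formulations on General Layered Graphs

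### 3.1. Layered Graphs and the Cut Model

**Definition 2.** A *layered graph* is a digraph $L$ with a root $\hat r$ and a map $\pi:V(L)\to S$ with $\pi(\hat r)=r$, such that:

- for every arc $uv$, the pair $\pi(u)\pi(v)$ is a core edge;
- every directed walk from $\hat r$ has at most $H$ arcs;
- every core tree rooted at $r$, of depth at most $H$ and with facilities as leaves, has a *lift*.

A lift chooses a node $\hat v\in\pi^{-1}(v)$ for each tree node $v$, with $\hat r$ for $r$, so that each edge directed away from $r$ becomes an arc.

The nodes of $\pi^{-1}(v)$ are the *copies* of $v$, and $|L|$ is the number of arcs. We call $L$ *forward* if no node has two out-neighbors that are copies of the same node. In a forward graph, the copy used for a node is determined by its root path. The core of the graph $LG_{x,z}$ of Ljubić and Gollowitzer (2013) is forward. In a general layered graph, the copy may depend on the whole tree.

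Arcs and copies inherit their costs. We use binary variables $X_a$ for arcs, $Z_u$ for copies of facilities, and $x_{ut}$ whenever $\pi(u)t\in E_R$:

$$(CUT(L))\qquad \min\ \sum_a c_aX_a+\sum_u f_{\pi(u)}Z_u+\sum_{u,t}c_{\pi(u)t}\,x_{ut}$$

$$X(\delta^-(W))\ge\sum_{u\in W}x_{ut}\qquad\forall\, W\subseteq V(L)\setminus\{\hat r\},\ t\in R\tag{1}$$

$$\sum_u x_{ut}=1\qquad\forall\, t\in R\tag{2}$$

$$x_{ut}\le Z_u\qquad\forall\, u,t\tag{3}$$

On $LG_{x,z}$, this is the customer-based model $CUT^R_{x,z}$ with its assignment equations. The model is exact. Optimal solutions lift to $L$. Conversely, root paths in $L$ project to a subgraph whose breadth-first tree respects the hop limit.

Let $v_{LP}(L)$ be the value of the LP relaxation. The *gap* of $L$ on an instance is $OPT/v_{LP}(L)$, with $0/0=1$.

A *routing* gives each customer $t$ a random path $P_t$ from $\hat r$ to a copy of a facility adjacent to $t$. The *load* of an arc $a$ is $\max_t\Pr[a\in P_t]$. The max-flow min-cut theorem gives the following.

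**Observation 1.** *Every routing yields an LP solution in which $X$ is the load, $x_{ut}=\Pr[P_t\text{ ends in }u]$ and $Z_u=\max_tx_{ut}$. Conversely, every LP solution admits a routing with end probabilities $x$ and loads at most $X$.*

### 3.2. Layering by Costs

Fix an integer $m\ge1$ and let $g=\max\{2,k^{1/(m+2)}\}$. Consider a walk from $r$ that does not return to $r$. Its *scale* $\mu$ is the least power of two that bounds the cost of each of its steps. If all steps are free, then $\mu=0$.

Let a step have cost $c$, and let $\mu$ be the scale of the walk up to and including it. The step has *rank* $j\in\{1,\dots,m+1\}$ if

$$\mu/g^j<c\le\mu/g^{j-1}.$$

Otherwise it is *light*. Since $g\ge2$, a step that raises the scale has rank 1.

The walk carries a list of *marks*, which is initially empty. Suppose its $p$-th step has rank $j$ and reaches node $v$. This step erases all marks of rank at least $j$. If $j\le m$, it then appends the mark $(j,p,v)$. Light steps leave the list unchanged.

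The *state* of a walk consists of its last node, length, scale and marks. The graph $L_m$ has a node for each state of a walk of length at most $H$, and an arc for each one-step extension. The next state depends only on the current state and the next node. Hence $L_m$ is a forward layered graph.

## 4. Polyhedral Comparison

### 4.1. General Upper Bounds

The three lemmas of this subsection are known or follow by standard arguments. The first analyzes the two-level greedy algorithm of Charikar et al. (1999) against the LP bound.

**Lemma 1.** *Every layered graph has gap at most $21\sqrt k$.*

**Lemma 2** (Garg et al. 2000; see Pashkovich et al. 2026, Section 2)**.** *Consider a rooted tree of height $h$ with non-negative edge costs and $k$ groups of nodes. Suppose capacities $y$ support a unit flow from the root to each group separately. Then some subtree containing the root meets all groups and costs $O(h\log k)\sum_ec_ey_e$.*

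**Lemma 3.** *If each node of $L$ is reached by at most $\kappa$ paths from $\hat r$, then $L$ has gap $O(\kappa H\log k)$.*

*Proof.* Unfold $L$ into the tree of its root paths, and append opening and assignment edges. Give each edge the LP value of the variable it copies. Each variable is copied at most $\kappa$ times, and the height is at most $H+2$. Now apply Observation 1 and Lemma 2. □

The tree of all paths has at most $2n^H$ arcs and $\kappa=1$.

### 4.2. Cost-Independent Layered Graphs

In this subsection the core and assignment graphs are complete and $F=S$. The layered graph is fixed first, and its *worst-case gap* is taken over all costs. The next definition is due to Li and Laekhanukit (2022, Section 3).

**Definition 3.** An *$\alpha$-gadget of order $D\ge2$* is a bipartite graph $(\mathcal A,\mathcal B,\mathcal E)$ with $|\mathcal A|\le|\mathcal B|=D$ and the following properties.

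- Nodes in $\mathcal A$ have degree $d$, and nodes in $\mathcal B$ have degree $d'$.
- The edges are partitioned into matchings $\mathcal E_t$, $t\in R$, of equal size $s$. Let $R_B$ be the set of customers whose matching covers $B\in\mathcal B$.
- Each $A\in\mathcal A$ has a set $J_A\subseteq R$ with $|J_A|\le d/\alpha$, such that $|R_B\setminus J_A|\le d'/\alpha$ for all $AB\in\mathcal E$.

Counting edges gives $ks=d|\mathcal A|=d'D$. We use two known families.

- **(ZK)** For $k=j^2$ with $j\ge3$, there is a $(j-1)$-gadget (Zosin and Khuller 2002). Here $\mathcal A$ and $\mathcal B$ consist of the $j$-subsets and $(j+1)$-subsets of $R$. The matching $\mathcal E_t$ joins each $A\not\ni t$ to $A\cup\{t\}$, and $J_A=A$.
- **(LL)** For every sufficiently large $D_0$, there is a gadget with $k\le D\le D_0$ and $\alpha\ge D_0^{0.04}$. Indeed, Li and Laekhanukit (2022, Section 4) construct a sequence of gadgets with $k\le D$ and eventually $\alpha\ge D^{0.0418}$, in which $\log D$ is asymptotically linear in the index.

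**Theorem 1.** *Let $H\ge3$, and let an $\alpha$-gadget of order $D$ with $k$ customers be given. Let $L$ be a layered graph of the complete core graph with $F=S$. Suppose that*

*(a) $|L|\le n^H/(HD)^{6H^2}$, or*

*(b) $L$ is forward and $|L|\le n^H/(HD)^{10H}$.*

*Then there are costs for $k$ customers, with zero opening costs, for which $L$ has gap at least $\alpha/3$.*

The proof shows that the last arc of a random path must lose information about some earlier node. It then places the gadget between these two levels.

**Corollary 1.** *Fix $H\ge3$ and $k\ge9$. If layered graphs of the complete core graphs have $o(n^H)$ arcs, then for large $n$ their worst-case gap lies between $(\sqrt k-2)/3$ and $21\sqrt k$.*

*Proof.* Apply Theorem 1(a) to (ZK) with $j=\lfloor\sqrt k\rfloor$, and let the remaining customers use the root for free. The upper bound is Lemma 1. □

The gap is also polynomial in the factor saved over the path tree.

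**Corollary 2.** *Consider complete core graphs and at most $n$ customers.*

1. *Fix $H\ge3$. For sufficiently large $\kappa$, every layered graph with at most $n^H/\kappa$ arcs has worst-case gap at least $\kappa^{1/(200H^2)}$. For every positive integer $\kappa\le n$, some layered graph with $O(n^H/\kappa)$ arcs has worst-case gap $O(\kappa H\log k)$.*
2. *Fix $0<\delta<1$. For large $n$ and $3\le H\le n^{\delta/20}$, every forward layered graph with at most $n^{(1-\delta)H}$ arcs has worst-case gap at least $n^{\delta/500}/3$.*

*Proof.* For the lower bounds, apply Theorem 1 to (LL) with $D_0=\kappa^{1/(6H^2)}/H$ and $D_0=n^{\delta/20}$, respectively.

For the upper bound, split $S\setminus\{r\}$ into $\lceil n/\kappa\rceil$ blocks of size at most $\kappa$. Let a walk $r,v_1,\dots,v_p$ with $p\ge2$ record $v_2,\dots,v_p$ and only the block of $v_1$. This gives at most $n+n^2+\lceil n/\kappa\rceil\sum_{p=3}^Hn^{p-1}$ arcs, and Lemma 3 applies. □

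### 4.3. Cost-Dependent Layered Graphs

**Theorem 2.** *For every instance and every $m\ge1$, the graph $L_m$ has gap $O(mHk^{1/(m+2)}\log k)$. If the core costs are integers bounded by $C\ge1$, then*

$$|L_m|\le(3+\log_2C)\,n\,(nH+1)^{m+1}.$$

For example, fix $H$ and let the costs be polynomially bounded integers. Then $O(n^3\log n)$ arcs give gap $O(k^{1/3}\log k)$. For large fixed $k$, Corollary 1 shows that cost-independent layers need $\Omega(n^H)$ arcs for this guarantee.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. For every integer $m\ge2$, there are instances with $H=12m+1$, zero opening costs and arbitrarily large $k$, on which every layered graph with at most $|V|^m$ arcs has gap at least $k^{c_0/(m\log^3m)}$. For fixed $m$, these instances satisfy $|V|=k^{O(1)}$.*

Both lower bounds use zero opening costs. They are therefore unaffected if opening costs are charged per facility or moved onto arcs, as in the models $CUT^R_x$ and $CUT_{sa}$ of Ljubić and Gollowitzer (2013). Table 1 collects the results.

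Table 1: Size and gap, under the assumptions of the statements cited.

| Layered graph | Arcs | Gap | Statement |
|---|---|---|---|
| any cost-independent one | $o(n^H)$ | $\Theta(\sqrt k)$ in the worst case | Corollary 1 |
| tree of all paths | $O(n^H)$ | $O(H\log k)$ | Lemma 3 |
| $L_m$ | $(3+\log_2C)\,n(nH+1)^{m+1}$ | $O(mHk^{1/(m+2)}\log k)$ | Theorem 2 |
| any one | $\lvert V\rvert^m$ | $k^{\Omega(1/(m\log^3m))}$ in the worst case | Theorem 3 |

## 5. Conclusions

On complete core graphs with a fixed hop limit $H\ge3$, cost-independent disaggregation does not improve the order of the worst-case gap until the model is comparable in size to the tree of all paths. A layered graph that records the ends of a few expensive edges does improve it, and the exponent it reaches is optimal up to a factor $O(\log^3m)$.

These are worst-case statements for non-metric costs, and the lower bounds do not cover additional valid inequalities. We have not tested $L_m$ computationally. It remains open whether the factor $\log^3m$ can be removed.

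## References

Bamas, É. 2025. Lift-and-project integrality gaps for Santa Claus. *Proc. SODA 2025*. arXiv:2406.18273.

Beimel, A., Y. Ishai, E. Kushilevitz. 2005. General constructions for information-theoretic private information retrieval. *J. Comput. System Sci.* **71** 213–247.

Belgi, A., Z. Nutov. 2026. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515.

Charikar, M., C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li. 1999. Approximation algorithms for directed Steiner problems. *J. Algorithms* **33** 73–91.

Friggstad, Z., J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, M. Tulsiani. 2014. Linear programming hierarchies suffice for directed Steiner tree. *Proc. IPCO 2014*, 285–296.

Garcia, A., H. Stichtenoth. 1996. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory* **61** 248–273.

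Garg, N., G. Konjevod, R. Ravi. 2000. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* **37** 66–84.

Gouveia, L., M. Leitner, M. Ruthmair. 2019. Layered graph approaches for combinatorial optimization problems. *Comput. Oper. Res.* **102** 22–38.

Gouveia, L., L. Simonetti, E. Uchoa. 2011. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Math. Programming* **128** 123–148.

Hajiaghayi, M., C. Yun. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.

Li, S., B. Laekhanukit. 2022. Polynomial integrality gap of flow LP for directed Steiner tree. *Proc. SODA 2022*. Full version: arXiv:2110.13350.

Ljubić, I., S. Gollowitzer. 2013. Layered graph approaches to the hop constrained connected facility location problem. *INFORMS J. Comput.* **25** 256–270.

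Pashkovich, K., M. Pozzi, L. Sanità. 2026. A simple path-based LP relaxation for directed Steiner tree. arXiv:2603.02825.

Rothvoß, T. 2011. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473.

Ruthmair, M., G. R. Raidl. 2011. A layered graph model and an adaptive layers framework to solve delay-constrained minimum tree problems. *Proc. IPCO 2011*.

Stichtenoth, H. 2009. *Algebraic Function Fields and Codes*, 2nd ed. Springer.

Zelikovsky, A. 1997. A series of approximation algorithms for the acyclic directed Steiner tree problem. *Algorithmica* **18** 99–110.

Zosin, L., S. Khuller. 2002. On directed Steiner trees. *Proc. SODA 2002*, 59–63.

## Appendix

Symbols introduced within a proof are local to it.

### Proof of Lemma 1

Append opening and assignment arcs to $L$, and measure distances by cost. Let $\Lambda=v_{LP}(L)$. If $\Lambda=0$, every customer has a free path, so assume $\Lambda>0$.

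Suppose $k'$ customers are unconnected, and put $\rho=4\Lambda/\sqrt{k'}$. Call a node *near* $t$ if its distance from $\hat r$ is at most $2\Lambda$ and its distance to $t$ is at most $\rho$. While some node is near at least $\sqrt{k'}$ unconnected customers, connect them through it. Then connect all customers within distance $\rho$ of $\hat r$. The cost is at most $2\Lambda\sqrt{k'}+\rho k'=6\Lambda\sqrt{k'}$.

Let $t$ be a remaining customer. Its path in an optimal routing costs more than $\rho$, and with probability at least $1/2$ it costs at most $2\Lambda$. In that event, consider the shortest suffix of cost greater than $\rho$. The head of each of its arcs is near $t$. The LP therefore pays at least $\rho/2$ for arcs whose heads are near $t$.

Each node is near fewer than $\sqrt{k'}$ remaining customers. Hence at most $2\Lambda\sqrt{k'}/\rho=k'/2$ customers remain. Repeating the procedure costs at most $6\Lambda\sqrt k/(1-2^{-1/2})<21\Lambda\sqrt k$ in total. □

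### Proof of Theorem 1

Put $Q=4HD^2$, $K=128HQD^3$ and $a=|\mathcal A|$.

**A random tree.** The words over $\mathbb Z_Q$ of length at most $H$ form a tree under the prefix order. The *level* of a word is its length. Let $V_\emptyset=\{r\}$, and give each nonempty word $x$ a set $V_x\subseteq S\setminus\{r\}$ of size $\nu$, as follows.

- In case (a), the sets are pairwise disjoint and $\nu=\lfloor n/(2Q^H)\rfloor$.
- In case (b), $V_x$ depends only on the length and the last letter of $x$. Different such pairs have disjoint sets, and $\nu=\lfloor n/(HQ)\rfloor$.

Since $H\ge3$ and $D\ge2$, we have $4Q^HK\le(HD)^{3H+8}\le(HD)^{6H}$ and $2HQK\le(HD)^{10}$. As $|L|\ge1$, the hypothesis ensures that rounding down loses at most a factor two. In both cases, therefore,

$$|L|\le(\nu/K)^H.\tag{4}$$

Choose $\phi(x)\in V_x$ uniformly and independently for all $x$. In case (a), the result is a core tree, and we fix a lift for each outcome. In case (b), each word gives a simple path. Its lift is unique because $L$ is forward, so the lifts agree on common prefixes. For a word $w$ of length $H$, let $\sigma_w$ be the last arc of its lifted path.

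**A forgotten level.** Say that $w$ *forgets level $i$* in a given outcome if the realized values $v$ of $\phi(w_1\dots w_i)$ and $\sigma$ of $\sigma_w$ satisfy

$$\Pr[\phi(w_1\dots w_i)=v,\ \sigma_w=\sigma]\le\Pr[\sigma_w=\sigma]/K.\tag{5}$$

For fixed $w$, $\sigma$ and $i$, fewer than $K$ nodes $v$ violate (5). Moreover, $\sigma$ determines the last two nodes of the path. If $w$ forgets none of the levels $1,\dots,H-2$, its path thus belongs to a fixed set of at most $|L|K^{H-2}$ paths. The path is uniform among $\nu^H$ possibilities, so by (4) this has probability at most $1/2$.

For a level $i$ and $\ell\in\mathbb Z_Q$, put

$$w^\ell=(w_1,\dots,w_i,\,w_{i+1}+\ell,\dots,w_H+\ell).$$

If $w$ is uniform, so is $w^\ell$. By averaging, we can fix $i\le H-2$ and $w$ such that, in expectation, at least $Q/(2H)$ of the words $w^\ell$ forget level $i$.

These $Q$ words form a *spider* with a common *stem* $w_1\dots w_i$ and one *leg* for each $\ell$. In both cases, the sets $V_x$ along the spider are pairwise disjoint. Call $\phi(w_1\dots w_i)$ the *hub*, and write $U=V_{w_1\dots w_i}$. Leg $\ell$ is *forgetful* if $w^\ell$ forgets level $i$. With probability at least $1/(4H)$, at least $Q/(4H)=D^2$ legs are forgetful.

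**Labeling the legs.** Give each leg an independent uniform label $\beta(\ell)\in\mathcal B$. Any $D^2$ given legs miss some label with probability at most $De^{-D}\le1/2$. We can therefore fix $\beta$ so that the event

$$\Omega=\{\text{every }B\in\mathcal B\text{ labels a forgetful leg}\}$$

has probability at least $1/(8H)$. Write $\Pr'$ for probability conditional on $\Omega$. On $\Omega$, *select* the first forgetful leg with each label.

A possible last arc $\sigma$ belongs to exactly one leg $\ell$, by disjointness. Define

$$p(\sigma)=\Pr[\sigma_{w^\ell}=\sigma],\qquad q(\sigma,v)={\Pr}'[\ell\text{ is selected},\ \sigma_{w^\ell}=\sigma,\ \text{hub}=v],$$

and let $q(\sigma)=\sum_vq(\sigma,v)$. Selected legs satisfy (5), so

$$\sum_\sigma p(\sigma)=Q,\qquad\sum_\sigma q(\sigma)=D,\qquad q(\sigma,v)\le 8Hp(\sigma)/K.\tag{6}$$

**Labeling the hubs.** Give each $v\in U$ an independent uniform label $\lambda(v)\in\mathcal A$, and put $q(\sigma,A)=\sum_{v:\lambda(v)=A}q(\sigma,v)$. This variable has mean $q(\sigma)/a$, and

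$$\sum_A\operatorname{Var}q(\sigma,A)\le\sum_vq(\sigma,v)^2\le 8Hp(\sigma)q(\sigma)/K.$$

Let $\Delta=\sum_\sigma\max_A|q(\sigma,A)-q(\sigma)/a|$. The inequalities of Jensen and Cauchy–Schwarz, together with (6), give

$$\mathbb E\,\Delta\le\sum_\sigma\sqrt{8Hp(\sigma)q(\sigma)/K}\le\sqrt{8HQD/K}=\frac1{4D}\le\frac1{4a}.$$

Fix $\lambda$ with $\Delta\le1/(4a)$, and let $m_A=\Pr'[\lambda(\text{hub})=A]$. Summing $q(\sigma,A)$ over the last arcs of all legs with one fixed label gives $m_A\ge1/a-\Delta\ge3/(4a)$. Consequently,

$$\sum_\sigma\max_A\frac{q(\sigma,A)}{m_A}\le\frac{4a}3\Big(\frac Da+\Delta\Big)\le2D.\tag{7}$$

**The costs.** Edges between the sets of consecutive words of the spider are *admissible*, with one exception. An edge from $v\in U$ to the first set of leg $\ell$ is admissible only if $\lambda(v)\beta(\ell)\in\mathcal E$.

Admissible edges between levels $i-1$ and $i$ cost $d/d'=D/a$. Those between levels $H-1$ and $H$ cost 1, and the others are free. Assignment edges from the last set of leg $\ell$ to $R_{\beta(\ell)}$ are admissible and free. All inadmissible core and assignment edges cost $\alpha D/s$. Opening costs are zero.

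**The integer optimum.** We show $OPT\ge\alpha D/s$ by the counting argument of Li and Laekhanukit. We may assume that only admissible edges are used. Every serving facility is then at level $H$. The hop limit forces its path to climb one level per edge, so the path passes through one node of $U$ and then follows one leg.

Suppose $j\ge1$ serving facilities lie below $v\in U$. The edges entering $v$ and these facilities cost $d/d'+j$. By Definition 3, the facilities serve at most

$$\frac d\alpha+\frac{jd'}\alpha=\frac{d'}\alpha\Big(\frac d{d'}+j\Big)$$

customers. Summing over $v$ gives $OPT\ge\alpha k/d'=\alpha D/s$.

**The LP solution.** Customer $t$ chooses $AB\in\mathcal E_t$ uniformly and draws $\phi$ from $\Pr'[\,\cdot\mid\lambda(\text{hub})=A]$. It follows the lift of the stem and of the selected leg with label $B$. This route is admissible.

Because $\mathcal E_t$ is a matching, an arc $e$ entering level $i$ has load at most

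$$\frac1s\sum_A{\Pr}'[e\text{ is on the lifted stem}\mid\lambda(\text{hub})=A].$$

These loads sum to at most $a/s$, and so they cost at most $D/s$. Again because $\mathcal E_t$ is a matching, a last arc $\sigma$ has load at most $\frac1s\max_Aq(\sigma,A)/m_A$. By (7), the last arcs cost at most $2D/s$. Hence $v_{LP}(L)\le3D/s$. □

### Proof of Theorem 2

There are at most $3+\log_2C$ scales. There are at most $nH+1$ possibilities for the current node and level, and likewise for the mark of each rank. Each state has at most $n$ outgoing arcs. This proves the size bound.

Take an optimal LP solution, of value $\Lambda$, and a routing for it. Treat the opening of the facility as a final step of each path, leading to a formal new node, and apply the definitions of scale and rank to this step too. We construct a shallow tree to which Lemma 2 applies.

**Signatures.** Consider a step of rank $j$ that reaches $v$ in position $p$. Its *signature* consists of the current scale $\mu$, the list of marks of rank less than $j$, and the final triple $(j,p,v)$. The signature is determined by the variable $X_a$ or $Z_u$ that the step uses.

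The signatures occurring in the routing form a tree. The parent of a signature is obtained by deleting its last triple, and signatures with one triple are children of the root.

If $j=1$, the parent is the root, and every step so far costs at most $\mu$. If $j\ge2$, consider the last earlier step of rank less than $j$. It exists because the scale was set by a step of rank 1. The steps after it, up to the current one, are light or have rank at least $j$. They change neither the scale nor the marks of rank less than $j$. Thus this earlier step has the parent signature.

In both cases we obtain a segment from the parent's node and position to those of the signature. It has at most $H+1$ steps, each costing at most $\mu/g^{j-1}$.

Let the tree edge above each signature represent one such segment. Its capacity is the sum of the LP values of all variables with that signature. Each of these variables has cost greater than $\mu/g^j$. The fractional cost of these tree edges is therefore at most $(H+1)g\Lambda$.

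**Leaves.** For each customer $t$ and each of its paths $P$, attach a new leaf to the signature of the last ranked step of $P$, or to the root if there is none. The new edge represents the rest of $P$ and the assignment of $t$. Its capacity is $\Pr[P_t=P]$. The leaves of $t$ form its group.

Every signature above this leaf occurs on $P$. Hence the capacities support a unit flow to each group.

The rest of $P$ consists of light steps, and the final scale of $P$ is at most twice its cost. The expected cost of $P_t$ is at most $\Lambda$, and all assignments together cost at most $\Lambda$. Since $g^{m+2}\ge k$, the leaf edges have fractional cost at most

$$\frac{2k(H+1)\Lambda}{g^{m+1}}+\Lambda\le(2(H+1)g+1)\Lambda.$$

**Rounding.** The tree has height at most $m+2$. By Lemma 2, a subtree of cost $O(mHg\log k)\Lambda$ meets all groups. Along each root-to-leaf path, consecutive segments agree in node and position. They therefore concatenate to a walk with at most $H$ core edges, followed by an opening and an assignment. A breadth-first tree in the union of these walks gives a feasible solution. Finally, $g\le2k^{1/(m+2)}$. □

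### Proof of Theorem 3

In the instance below, a root path chooses a monic polynomial in several pieces, and each customer asks for its value at one point. We first show that a small layered graph cannot predict these values. Let $\mathbb K$ be a finite field.

**Lemma 4.** *Let $P$ be a uniformly random monic polynomial of degree $\ell\ge1$ over $\mathbb K$. Let $\sigma(P)$ be a function of $P$ that takes at most $N$ values. Then*

$$\sum_\sigma\sum_{y\in\mathbb K}\max_{b\in\mathbb K}\Pr[\sigma(P)=\sigma,\ P(b)=y]\le\ell+N^{1/\ell}.$$

*Proof.* Let $b(\sigma,y)$ attain the maximum, and let $Y_\sigma$ be the number of $y$ with $P(b(\sigma,y))=y$. The left side equals $\mathbb E\,Y_{\sigma(P)}$, which is at most $\mathbb E\max_\sigma Y_\sigma$.

Fix $\sigma$ and $\ell$ distinct values $y$. If two of their points $b(\sigma,y)$ coincide, the $\ell$ equations are inconsistent. Otherwise they hold with probability $|\mathbb K|^{-\ell}$. Thus $\mathbb E[Y_\sigma(Y_\sigma-1)\cdots(Y_\sigma-\ell+1)]\le1$, and so $\mathbb E[\max\{Y_\sigma-\ell,0\}^\ell]\le1$. Sum over $\sigma$ and apply Jensen's inequality. □

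**Parameters.** Let $h=6m$. For an integer $d$, let $e$ be the least even integer with $2^{e/2}\ge6d+8$. Choose the least $d\ge2$ with

$$2^d\ge24h(d+1)e^2.\tag{8}$$

Then $d=O(\log m)$ and $e^2=O(d)$. Put $q=2^e$, $M=16^d$ and $\ell=hM$.

Since $q$ is a square, there are function fields over $\mathbb F_q$ of arbitrarily large genus $z$ with $(\sqrt q-1-o(1))z$ rational places (Garcia and Stichtenoth 1996). For large $z$, we can therefore fix a rational place $\infty$ and a set $\mathcal P$ of $6(d+1)z$ other rational places. For large $z$ there is also a place $\mathfrak q$ of degree $z$ (Stichtenoth 2009, Corollary 5.2.10). Let $\mathbb K=\mathbb F_{q^z}$ be its residue field.

Let $\mathcal L(j)$ be the space of functions with no pole except one of order at most $j$ at $\infty$. It has dimension at most $j+1$, and its nonzero members have at most $j$ zeros. By the Riemann–Roch theorem, $\mathcal L(3z)$ has dimension $2z+1$, and its subspace vanishing at $\mathfrak q$ has dimension $z+1$. Every $x\in\mathbb K$ is thus the value at $\mathfrak q$ of some $\tilde x\in\mathcal L(3z)$, which we fix.

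**Choices and claims.** A *choice* is a vector $v\in\mathbb K^M$. We write its indices $I\in\{0,\dots,M-1\}$ in base 16 as $I=\sum_{s=1}^dI_s16^{s-1}$. A tuple $\mathbf v=(v_1,\dots,v_h)$ of choices lists the coefficients of the monic polynomial

$$P_{\mathbf v}(b)=b^\ell+\sum_{j=1}^hb^{(j-1)M}\sum_Iv_{j,I}\,b^I.$$

A *claim* is an element of $\mathcal L(3(d+1)z)$. The *true claim* for a choice $v$ and a point $b\in\mathbb K$ is

$$\theta_{v,b}=\sum_I\tilde v_I\prod_{s=1}^d\widetilde{b^{\,I_s16^{s-1}}}.$$

All other claims are *false*. The value of $\theta_{v,b}$ at $\mathfrak q$ is $\sum_Iv_Ib^I$. Its value at $\tau\in\mathcal P$ has the form $U(\xi)$. Here $U$ is a $d$-linear form on $(\mathbb F_q^{16})^d$ that depends only on $(v,\tau)$, and $\xi\in(\mathbb F_q^{16})^d$ depends only on $(b,\tau)$.

For $\gamma\in(\mathbb F_q^{16})^d$, let $U[\gamma]$ list all forms obtained by fixing at least $d/2$ arguments of $U$ to the corresponding components of $\gamma$. This list has at most $2^d16^{d/2}=8^d$ coefficients.

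Suppose $\gamma^0+\gamma^1=\xi$, and expand $U(\xi)$ into $2^d$ terms. Let $\rho_0$ be the sum of the terms with at least $d/2$ arguments from $\gamma^0$, and let $\rho_1$ be the sum of the rest. Then

$$U(\xi)=\rho_0+\rho_1,\tag{9}$$

and $\rho_a$ can be computed from $\gamma^a$, $U[\gamma^a]$ and $\xi$.

**Records and labels.** Fix a basis of $\mathbb F_q$ over $\mathbb F_2$. A *test* consists of a place $\tau\in\mathcal P$, one of the $e$ coordinate maps $\psi:\mathbb F_q\to\mathbb F_2$, and a repetition index in $\{1,\dots,2e\}$. There are $J=12(d+1)e^2z$ tests.

A *query* specifies a pair $(a,\gamma)\in\mathbb F_2\times(\mathbb F_q^{16})^d$ for each test. There are $\Gamma=(2q^{16d})^J$ queries. The *record* of a choice for a query consists of the query and, for each test, the list $U[\gamma]$.

A record, a point $b$ and a claim $\theta$ determine a *label*. For each test, take $\gamma^a=\gamma$ and $\gamma^{1-a}=\gamma+\xi$, and output

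$$\big(\gamma^0,\ \psi(\rho_a)+a+a\,\psi(\theta(\tau))\big)\in(\mathbb F_q^{16})^d\times\mathbb F_2.$$

There are $\Gamma$ possible labels.

**Lemma 5.** *Fix a choice $v$ and a point $b$. The true claim maps the $\Gamma$ records of $v$ bijectively to the labels. All false claims together map these records to at most $\Gamma/|\mathbb K|$ labels.*

*Proof.* Fix a test and a value of $\gamma^0$. Exactly two pairs $(a,\gamma)$ produce this value. By (9), their output bits sum to $1+\psi(\theta_{v,b}(\tau))+\psi(\theta(\tau))$. The test therefore acts bijectively if $\psi(\theta(\tau))$ is correct, and reaches half of its outputs otherwise. This proves the first statement.

A false claim differs from the true one at no fewer than $3(d+1)z$ places of $\mathcal P$. It is thus wrong in at least $6(d+1)ze$ tests, and reaches at most $q^{-6(d+1)z}\Gamma$ labels. There are at most $q^{3(d+1)z+1}$ claims, so the total is at most $q^{-z}\Gamma$. □

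**The instance.** The core graph has levels $0,\dots,H$, where $H=2h+1$.

- Level $2j$, for $0\le j\le h$, consists of the sequences $u$ of $j$ records. The root is the empty sequence.
- Level $2j-1$, for $1\le j\le h$, consists of the pairs $(u,v)$, where $u$ has length $j-1$ and $v$ is a choice. The edge from $u$ to $(u,v)$ costs $\Gamma^{1-j}$. Free edges join $(u,v)$ to the $\Gamma$ extensions of $u$ by a record of $v$.
- Level $H$ consists of the facilities $(u,y)$, where $u$ has length $h$ and $y\in\mathbb K$. The edge from $u$ to $(u,y)$ costs $\Gamma^{-h}$.

A customer $(b,\lambda_1,\dots,\lambda_h)$ consists of a point and $h$ labels, so $k=|\mathbb K|\Gamma^h$. It is adjacent to the facility $(u,y)$ if there are claims $\theta_1,\dots,\theta_h$ such that

$$b^\ell+\sum_jb^{(j-1)M}\theta_j(\mathfrak q)=y$$

and, for each $j$, the $j$-th record of $u$ gives the label $\lambda_j$ under $b$ and $\theta_j$. There are no other assignment edges. Assignments and openings are free.

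**The integer optimum.** In a feasible solution, the path to each serving facility climbs one level per edge. It therefore determines a tuple $\mathbf v$ of choices. For each customer, fix claims that witness its assignment, and compare them with the true claims for $\mathbf v$.

If the first false claim is $\theta_j$, charge the customer to the node at level $2j-1$ of its path. Fix this node and $b$. The tree path to the node determines $\lambda_1,\dots,\lambda_{j-1}$. By Lemma 5, $\lambda_j$ has at most $\Gamma/|\mathbb K|$ possible values. Allowing all later labels and all $b$, the node receives at most $\Gamma^{h-j+1}$ charges.

If all claims are true, charge the facility $(u,y)$. Then $P_{\mathbf v}(b)=y$, which leaves at most $\ell$ values of $b$, and $b$ determines all labels.

In both cases, a node receives at most $\ell\Gamma^h$ charges per unit cost of its entering edge. Hence

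$$OPT\ge\frac k{\ell\Gamma^h}=\frac{|\mathbb K|}\ell.\tag{10}$$

**The LP solution.** Let $L$ be any layered graph of this instance. For a tuple $\mathbf v$, let $T_{\mathbf v}$ be the tree that always makes choice $v_j$ at level $2j-1$, takes all its records, and takes all facilities below its nodes at level $2h$. Fix a lift of each $T_{\mathbf v}$.

A tuple $\omega$ of $h$ queries specifies a node of $T_{\mathbf v}$ at level $2h$. Let $\sigma_\omega(\mathbf v)$ be its copy in the lift. For every copy $\sigma$ that occurs in this way and every $y$, fix one arc from $\sigma$ to a copy of $(\pi(\sigma),y)$. Such an arc exists in the lift.

Customer $(b,\lambda_1,\dots,\lambda_h)$ draws $\mathbf v$ uniformly. By Lemma 5, exactly one $\omega$ produces its labels under the true claims. The customer follows the lift to $\sigma_\omega(\mathbf v)$ and takes the fixed arc for $y=P_{\mathbf v}(b)$. In particular, the instance is feasible.

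The load of an arc up to level $2h$ is at most the probability that it lies in the lift of $T_{\mathbf v}$. These arcs cost at most $\sum_j\Gamma^{j-1}\Gamma^{1-j}=h$ in total.

A copy $\sigma$ determines $\omega$, since records contain their queries. The arc fixed for $(\sigma,y)$ has load at most $\max_b\Pr[\sigma_\omega(\mathbf v)=\sigma,\ P_{\mathbf v}(b)=y]$. By Lemma 4, these loads sum to at most $\ell+|L|^{1/\ell}$ for each $\omega$. There are $\Gamma^h$ tuples $\omega$, and each last arc costs $\Gamma^{-h}$. Therefore

$$v_{LP}(L)\le h+\ell+|L|^{1/\ell}.\tag{11}$$

**Size.** A record has at most $J(1+16de+8^de)\le2Je8^d$ bits. By (8), $h$ records have at most $16^dez=M\log_2|\mathbb K|$ bits. Each level, and also the customer set, thus has at most $|\mathbb K|^{2M}$ elements. For large $z$ it follows that $|V|\le|\mathbb K|^{3M}\le k^{3M}$.

If $|L|\le|V|^m$, then $|L|^{1/\ell}\le|\mathbb K|^{1/2}$, because $\ell=6mM$. By (10) and (11), the gap is at least $|\mathbb K|^{1/3}$ for large $z$. Finally,

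$$\log_2k=ez+hJ(1+16de)=O(hd^2e^2)\cdot ez=O(m\log^3m)\log_2|\mathbb K|,$$

which gives the stated bound. □
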